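# Jacobi matrices and the admissible stepsizes of a Popov-type method for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sequences of stepsizes may be used in the Popov-type algorithm of Hieu, Muu, Quy and Duong for pseudomonotone equilibrium problems. Let $L$ be the Lipschitz-type constant of the bifunction and $\alpha$ the 2-uniform convexity constant of the space. Let $\rho$ be the essential norm of the Jacobi matrix with zero diagonal and the stepsizes as off-diagonal entries. If $L\rho<\alpha$ and the sums of two consecutive stepsizes stay away from zero, the iterates are bounded and their weak cluster points are solutions. They converge weakly when the duality mapping is weakly sequentially continuous. For every $\alpha<1$ and every positive periodic sequence the threshold is exact: above it, the algorithm cycles on a bilinear problem in some finite-dimensional space. In Hilbert spaces, the threshold is exact for a positive periodic sequence if and only if its Perron vector satisfies $c_{n+2}\le c_n+c_{n+1}$ for all $n$. This always holds up to period three and can fail for period four.

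**Keywords** Equilibrium problem · Popov's method · Variable stepsize · Jacobi matrix

**Mathematics Subject Classification** 90C33 · 47J20 · 47B36

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We consider the *equilibrium problem*

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \tag{EP}$$

Korpelevich's extragradient method [10], extended to (EP) in [13], uses two sections $f(x,\cdot)$ per iteration. Popov's variant [12], extended to (EP) in [11], uses one. In 2-uniformly convex and uniformly smooth spaces, Hieu, Muu, Quy and Duong [8] gave Popov's method the form

$$x_{n+1}=\operatorname{prox}^\phi_{\lambda_nf(y_n,\cdot)}(x_n),\qquad y_{n+1}=\operatorname{prox}^\phi_{\lambda_{n+1}f(y_n,\cdot)}(x_{n+1}). \tag{MEGM}$$

Their first theorem takes the stepsizes in a compact subinterval of $(0,(\sqrt2-1)\alpha/L)$. The constants $\alpha$ and $L$ are recalled in Sect. 2.

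In (MEGM), each section is used with two different stepsizes. As a result, the choice $0,\lambda,0,\lambda,\dots$ turns (MEGM) into the extragradient method, which tolerates every $\lambda<\alpha/L$. A short step can therefore pay for a long one, and a common bound on the individual steps cannot detect this. *Which sequences $\{\lambda_n\}$ are admissible?*

The answer involves the Jacobi matrices

$$T_m=\begin{pmatrix}0&\lambda_m&&\\ \lambda_m&0&\lambda_{m+1}&\\ &\lambda_{m+1}&0&\ddots\\ &&\ddots&\ddots\end{pmatrix},\qquad \rho_m=\|T_m\|_{\ell^2\to\ell^2},\qquad \rho=\lim_{m\to\infty}\rho_m .$$

Under the assumptions of [8] on $f$, we prove the following.

1. If $L\rho<\alpha$ and $\liminf(\lambda_n+\lambda_{n+1})>0$, the iterates are bounded and all their weak cluster points solve (EP). They converge weakly if the duality mapping is weakly sequentially continuous (Theorem 3.1).
2. Let $\alpha<1$. For every positive periodic sequence with $L\rho>\alpha$, the method cycles on a bilinear problem in some finite-dimensional space with constant $\alpha$ (Theorem 4.1).
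3. Let $\alpha<1$, take any positive sequence, and start with $y_{-1}=x_0$. The bound $\phi(x^*,x_n)\le\phi(x^*,x_0)$ holds for all spaces and problems with constants $\alpha,L$ if and only if $L\rho_0\le\alpha$ (Theorem 4.2).
4. In Hilbert spaces, where $\alpha=1$, the threshold $L\rho=1$ is exact for a positive periodic sequence if and only if its Perron vector satisfies a Fibonacci-type inequality (Theorem 5.1).

For constant stepsizes and Euclidean variational inequalities, the bound $1/(2L)$ is known [9]. The comparison of two proximal steps in Lemma 3.1(a) comes from that line of work. Shehu [14] showed that $1/(2L)$ is sharp for the related forward-reflected-backward splitting. Bregman versions of Popov's method with several stepsize rules are analyzed in [4], and a common template for it and the extragradient method is used in [2]. Nonconstant schedules accelerate gradient descent [1, 7], and also extragradient and optimistic methods on unconstrained biaffine problems [15]. Our subject is the interaction between successive stepsizes. We know of no earlier spectral condition for (MEGM), and of no exact threshold for nonconstant positive periodic stepsizes.

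The idea of fitting a Bregman distance to a desired trajectory appears in [3, 5]. Cycles are used systematically as counterexamples in [6].

Sect. 2 fixes the assumptions. Sect. 3 proves convergence, Sect. 4 proves exactness in Banach spaces, and Sect. 5 treats Hilbert spaces. Examples are given in Sect. 6 and open questions in Sect. 7.

## 2 Preliminaries

Let $E$ be 2-uniformly convex and uniformly smooth, with normalized duality mapping $J$. Then $J$ is uniformly continuous on bounded sets. The functional

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

is the Bregman distance of $\|\cdot\|^2$, and

$$2\langle y-z,Jx-Jz\rangle=\phi(y,z)+\phi(z,x)-\phi(y,x). \tag{1}$$

**Definition 2.1** We call $E$ an *$\alpha$-space* if $\phi(x,y)\ge\alpha\|x-y\|^2$ for all $x,y\in E$.

Such an $\alpha>0$ always exists [8, Lemma 2.2], and taking $y=0$ shows that $\alpha\le1$. The 1-spaces are exactly the Hilbert spaces. Indeed, $\alpha=1$ gives $\|x+h\|^2+\|x-h\|^2\ge2\|x\|^2+2\|h\|^2$, and replacing $(x,h)$ by $(x+h,x-h)$ gives the reverse inequality.

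For a convex lower semicontinuous $g:C\to\mathbb R$ and $\lambda\ge0$, let $\operatorname{prox}^\phi_{\lambda g}(x)$ be the minimizer of $\lambda g+\frac12\phi(\cdot,x)$ over $C$. By the usual optimality condition, a point $z\in C$ is this minimizer if and only if

$$\lambda\,(g(y)-g(z))\ge\langle y-z,Jx-Jz\rangle\qquad\forall y\in C. \tag{2}$$

**Condition A.**

- (A1) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) $f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\|y-z\|$ for all $x,y,z\in C$, where $L>0$.
- (A3) Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous.
- (A4) Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- (A5) Problem (EP) has a solution.

The additional qualification (A0) of [8] is not needed here. All our counterexamples are continuous, so they satisfy it.

For $\lambda_n\ge0$ we have

$$\rho_m=\sup\Big\{2\sum_{n\ge m}\lambda_nz_nz_{n+1}:\ z\text{ finitely supported},\ \sum_{n\ge m}z_n^2=1\Big\}\in[0,\infty]. \tag{3}$$

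Thus $\rho_m$ is nonincreasing in $m$. Testing on two coordinates, and using $2z_nz_{n+1}\le z_n^2+z_{n+1}^2$, gives

$$\sup_{n\ge m}\lambda_n\le\rho_m\le\sup_{n\ge m}(\lambda_n+\lambda_{n+1}). \tag{4}$$

Periodic sequences will be indexed by $\mathbb Z$.

**Lemma 2.1** *Let $\{\lambda_n\}$ be positive and $p$-periodic. Then $\rho_m=\rho$ for all $m$, and there is a positive $p$-periodic sequence $\{c_n\}$, unique up to scaling, such that*

$$\lambda_{n-1}c_{n-1}+\lambda_nc_{n+1}=\rho c_n .$$

*The numbers $a_n=\lambda_nc_n/\rho$ and $b_n=\lambda_nc_{n+1}/\rho$ satisfy*

$$a_{n-1}+b_n=c_n,\qquad a_nc_{n+1}=b_nc_n,\qquad \sum_{n=0}^{p-1}a_n^2=\sum_{n=0}^{p-1}b_n^2. \tag{5}$$

We call $\{c_n\}$ the *Perron vector* of $\{\lambda_n\}$.

**Proof** On $p$-periodic sequences, the map $z\mapsto(\lambda_{n-1}z_{n-1}+\lambda_nz_{n+1})_n$ is nonnegative and irreducible. Let $\rho'$ and $c$ be its Perron eigenvalue and eigenvector. The inequality

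$$2z_nz_{n+1}\le\frac{c_{n+1}}{c_n}z_n^2+\frac{c_n}{c_{n+1}}z_{n+1}^2$$

gives $\rho_m\le\rho'$. Long truncations of $c$ in (3) give $\rho_m\ge\rho'$.

The first two identities in (5) are immediate. They imply $b_n^2-a_{n-1}^2=b_nc_n-b_{n-1}c_{n-1}$, and summing over a period gives the third. $\square$

## 3 Modified extragradient-like algorithm with a spectral stepsize condition

**Algorithm 3.1** [The method of [8] with arbitrary stepsizes]

**Initialization:** Take $x_0,y_0\in C$ and $\{\lambda_n\}\subset[0,\infty)$.

**Iterative steps:** For $n\ge0$, compute $x_{n+1}$ and then $y_{n+1}$ by (MEGM).

We speak of the *standard start* if $y_0=\operatorname{prox}^\phi_{\lambda_0f(x_0,\cdot)}(x_0)$, and then we put $y_{-1}=x_0$. In this section $E$ is an $\alpha$-space, Condition A holds, and $x^*$ is any solution. We write

$$d_n=\|y_n-y_{n-1}\|,\qquad u_n=\|x_{n+1}-y_n\|,\qquad v_n=\|y_n-x_n\|,\qquad\theta_n=L\lambda_n/\alpha .$$

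**Lemma 3.1** *For $n\ge1$, and also for $n=0$ with the standard start:*

(a) $u_n\le\theta_nd_n$, *and hence* $d_{n+1}\le v_{n+1}+\theta_nd_n$;

(b) $\phi(x^*,x_{n+1})\le\phi(x^*,x_n)-\alpha(v_n^2-\theta_n^2d_n^2)+2\lambda_nf(y_n,x^*)$, *where* $f(y_n,x^*)\le0$.

**Proof** Add (2) for $x_{n+1}$, tested at $y\in C$, to (2) for $y_n$, tested at $x_{n+1}$. By (A2) and (1),

$$\begin{aligned}\lambda_nf(y_n,y)+\alpha\theta_nd_nu_n&\ge\langle y-x_{n+1},Jx_n-Jx_{n+1}\rangle+\langle x_{n+1}-y_n,Jx_n-Jy_n\rangle\\&=\tfrac12\big[\phi(y,x_{n+1})-\phi(y,x_n)+\phi(x_{n+1},y_n)+\phi(y_n,x_n)\big].\end{aligned} \tag{6}$$

For $y=y_n$ the right side is at least $\alpha u_n^2$, which proves (a). For (b), take $y=x^*$ and use $2\theta_nd_nu_n-u_n^2\le\theta_n^2d_n^2$. The sign of $f(y_n,x^*)$ follows from (A1). $\square$

**Lemma 3.2** *Let $m\ge1$, or $m=0$ with the standard start. If $L\rho_m\le\alpha$, then for all $K>m$,*

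$$\phi(x^*,x_K)+(\alpha-L\rho_m)\sum_{n=m}^{K-1}d_n^2\le\phi(x^*,x_m)+\alpha(d_m^2-v_m^2). \tag{7}$$

**Proof** Put $z_m=d_m$, $z_n=v_n+\theta_{n-1}z_{n-1}$ for $m<n<K$, and $z_K=\theta_{K-1}z_{K-1}$. By Lemma 3.1(a), $d_n\le z_n$ for $m\le n<K$. Hence

$$\begin{aligned}\sum_{n=m}^{K-1}(v_n^2-\theta_n^2d_n^2)&\ge v_m^2+\sum_{n=m+1}^{K}\big[(z_n-\theta_{n-1}z_{n-1})^2-\theta_{n-1}^2z_{n-1}^2\big]\\&=v_m^2-d_m^2+\sum_{n=m}^Kz_n^2-2\sum_{n=m}^{K-1}\theta_nz_nz_{n+1}\\&\ge v_m^2-d_m^2+\Big(1-\frac{L\rho_m}\alpha\Big)\sum_{n=m}^{K-1}d_n^2,\end{aligned}$$

where the last step uses (3). Summing Lemma 3.1(b) now gives (7). $\square$

**Theorem 3.1** *Suppose that Condition A holds in an $\alpha$-space and that $L\rho<\alpha$. Then $\{x_n\}$ is bounded and $\|x_n-y_n\|\to0$. Moreover:*

(a) *If $\liminf(\lambda_n+\lambda_{n+1})>0$, every weak cluster point of $\{x_n\}$ solves (EP). If in addition $J$ is weakly sequentially continuous, or the solution is unique, then $\{x_n\}$ converges weakly to a solution.*

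(b) *Suppose that $\sum\lambda_n=\infty$ and that $f$ is strongly pseudomonotone: for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. Then $\{x_n\}$ converges strongly to the solution.*

**Proof** Choose $m\ge1$ with $L\rho_m<\alpha$. By (4) and (7),

$$\sup_n\lambda_n<\infty,\qquad\sum_nd_n^2<\infty. \tag{8}$$

From here on, the hypothesis on $\rho$ is used only through (8).

We have $u_n\le\theta_nd_n\to0$ and $v_n\le d_n+u_{n-1}\to0$. By Lemma 3.1(b) and (8), $\phi(x^*,x_n)$ converges and $\sum\lambda_n|f(y_n,x^*)|<\infty$. In particular, $\{x_n\}$ is bounded.

(a) Let $x_{n_j}\rightharpoonup\bar x$. Since $\|x_{n+1}-x_n\|\to0$, we may replace some $n_j$ by $n_j+1$ and assume $\liminf\lambda_{n_j}>0$. Also $y_{n_j}\rightharpoonup\bar x$. The right side of the first line of (6) tends to zero by the uniform continuity of $J$ on bounded sets. Thus (A3) gives $f(\bar x,y)\ge0$ for all $y\in C$. This also settles the case of a unique solution.

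If $\bar x$ and $\hat x$ are weak cluster points, then $\phi(\bar x,x_n)-\phi(\hat x,x_n)$ converges, and so does $\langle\bar x-\hat x,Jx_n\rangle$. Weak sequential continuity of $J$ gives $\langle\bar x-\hat x,J\bar x-J\hat x\rangle=0$. Hence $\bar x=\hat x$.

(b) Here $\sum\lambda_n\|y_n-x^*\|^2<\infty$, so a subsequence of $\{x_n\}$ converges strongly to $x^*$. The limit of $\phi(x^*,x_n)$ is therefore zero. $\square$

**Remark 3.1** By (4), the condition $L\rho<\alpha$ holds whenever

$$\limsup_{n\to\infty}(\lambda_n+\lambda_{n+1})<\alpha/L.$$

This includes Popov's method with $\lambda<\alpha/(2L)$, the extragradient method with $\lambda<\alpha/L$, and the vanishing stepsizes of [8, Theorem 4.1].

**Remark 3.2** In [8], weak convergence is stated without a continuity assumption on $J$. The last step of that proof uses the convergence of $\phi(x_n,x^*)$, whereas the estimates give that of $\phi(x^*,x_n)$. We therefore keep the assumption. It holds in all Hilbert spaces and in finite dimensions.

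## 4 Exactness of the stepsize condition in Banach spaces

We first show that, when $\alpha<1$, the values of $\phi$ on a finite set can be prescribed almost freely. Euclidean norms are denoted by $|\cdot|$.

**Lemma 4.1** *Let $0<\alpha<1$ and let $V\subset\mathbb R^4$ be finite and nonempty. Let $D:V\times V\to\mathbb R$ satisfy $D(z,z)=0$ and $D(w,z)>\frac12|w-z|^2$ for $w\ne z$. Then there are a finite-dimensional $\alpha$-space $E$, a linear map $P:E\to\mathbb R^4$ with $\|P\|\le1$, and linearly independent points $\hat w\in E$, $w\in V$, such that*

$$P\hat w=w,\qquad\phi(\hat w,\hat z)=2\alpha D(w,z).$$

**Proof** Let $E=\mathbb R^4\times\mathbb R^V\times\mathbb R$. For $x=(\xi,s,t)$ put $x'=(\xi,s)$ and $Px=\xi$. Set $\hat w=(w,\varepsilon e_w,H)$, where $\varepsilon>0$ is so small that

$$B(w,z):=D(w,z)-\tfrac12|\hat w-\hat z|^2>0\qquad(w\ne z).$$

The numbers $B(w,z)$ do not depend on $H$, and $B(z,z)=0$. Define linear functionals

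$$\Lambda_z(x)=\frac t8-\frac{8\alpha}{(1-\alpha)\varepsilon H}\sum_{w\in V}B(w,z)s_w .$$

Fix $H$ so large that

$$|\Lambda_z(x)|\le\frac{|x'|+|t|}4,\qquad|\hat w'|<\frac H{16},\qquad0<\Lambda_z(\hat w)<\frac H8=\Lambda_w(\hat w)\quad(z\ne w).$$

Then choose $\eta\in(0,\frac14]$ with $\Lambda_z(\hat w)<(1-\eta)H/8$ for all $z\ne w$. Put $\Psi(s)=\eta^{-2}\max\{s-1+\eta,0\}^2$, and let $M$ be the norm with unit ball

$$\Big\{x:\ \Psi(|x'|)+\sum_{z\in V}\Psi(|\Lambda_z(x)|)\le1\Big\}.$$

The defining function is even, convex and $C^1$, and its gradient does not vanish at level one. So $M$ is $C^1$ away from the origin.

Let $m(x)$ be the largest of the numbers $|x'|$ and $|\Lambda_z(x)|$, $z\in V$. Then $m\le M\le m/(1-\eta)$. Moreover, $M(x)=m(x)$ if all but one of these numbers are at most $(1-\eta)m(x)$. It follows that:

- $M=\Lambda_w$ near $\hat w$;
- $M(x)=|x'|$ if $|t|\le2|x'|$;
- $M(x)\le\frac43\cdot\frac{|t|}2$ if $|t|>2|x'|$.

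Thus $|x'|\le M(x)\le|x|$ everywhere. Define

$$\|x\|^2=\alpha|x|^2+(1-\alpha)M(x)^2 .$$

This norm is smooth, hence uniformly smooth by compactness, and $|Px|\le\|x\|\le|x|$. Since $M^2$ is convex, $\phi(x,y)\ge\alpha|x-y|^2\ge\alpha\|x-y\|^2$. So $E$ is an $\alpha$-space. Finally,

$$\phi(\hat w,\hat z)=\alpha|\hat w-\hat z|^2+2(1-\alpha)\frac H8\Lambda_z(\hat z-\hat w)=\alpha|\hat w-\hat z|^2+2\alpha B(w,z)=2\alpha D(w,z).\quad\square$$

Identify $\mathbb R^4$ with $\mathbb C^2$ and let $\omega(w,z)=\operatorname{Im}(\bar w_1z_1+\bar w_2z_2)$. In the space of Lemma 4.1 we use the problem

$$C=\operatorname{conv}\{\hat w:w\in V\},\qquad f(x,y)=-L\,\omega(Px,Py). \tag{9}$$

The bifunction is bilinear and skew-symmetric, and

$$f(x,z)-f(x,y)-f(y,z)=L\,\omega(P(y-x),P(z-y)).$$

So (A1)–(A4) hold. For this problem, (2) needs to be checked only at the vertices of $C$. By (1), for $x,y,z\in V$ we have $\hat z=\operatorname{prox}^\phi_{\lambda_nf(\hat y,\cdot)}(\hat x)$ if and only if

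$$D(w,z)+D(z,x)+\theta_n\omega(y,w-z)\le D(w,x)\qquad\forall w\in V. \tag{10}$$

**Theorem 4.1** *Let $0<\alpha<1$, and let $\{\lambda_n\}$ be positive and periodic with $L\rho>\alpha$. Then some finite-dimensional $\alpha$-space carries a problem of the form (9), satisfying Condition A, on which Algorithm 3.1 has a nonconstant periodic orbit containing no solution.*

**Proof** The orbit will have two complex coordinates. The first follows the Perron vector and nearly attains the estimates of Sect. 3. The second turns slowly on a large circle and supplies the slack needed in (10).

*Step 1: the points.* Put $r=L\rho/\alpha>1$ and fix $k\in(1,r)$. Let $p$ be a period. Choose $\beta\in2\pi\mathbb Q$ with $r\sin\beta>k$ and $e^{ip\beta}\ne1$. With the notation of Lemma 2.1, define complex numbers by

$$Y_n-Y_{n-1}=c_ne^{in\beta},\qquad X_{n+1}=Y_n+a_ne^{i(n+1)\beta}. \tag{11}$$

Then $Y_n-X_n=b_ne^{in\beta}$. The difference $Y_{n+p}-e^{ip\beta}Y_n$ does not depend on $n$, and we translate the sequence so that it vanishes.

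Let $N\to\infty$ through multiples of $p$ with $e^{iN\beta}=1$. Put $\tau=2\pi/N$, $R=N^{3/4}$ and $\kappa=R^2\tau$. Then

$$R\tau\to0,\qquad\kappa\to\infty,\qquad\kappa=o(N).$$

Let $V$ consist of the $2N$ distinct points

$$x_n=(X_n,Re^{i(n-1/2)\tau}),\qquad y_n=(Y_n,Re^{in\tau}), \tag{12}$$

with indices modulo $N$. Shifting $n$ by $p$ multiplies each coordinate by a root of unity different from 1. Hence

$$\sum_{n=0}^{N-1}\theta_ny_n=0. \tag{13}$$

Below, all estimates are uniform in the indices, and $\nu$ denotes positive constants independent of $N$. Put $q(w,z)=\frac k2|w-z|^2$ and

$$\begin{aligned}\gamma_n&=\theta_n\omega(y_n-y_{n-1},x_{n+1}-y_n)-q(x_{n+1},y_n)-q(y_n,x_n),\\ \ell_n(w)&=q(w,y_n)+q(y_n,x_n)+\theta_n\omega(y_{n-1},w-y_n).\end{aligned}$$

Since $\theta_nc_n=ra_n$ and $R\tau\to0$, relation (5) gives

$$\gamma_n=ra_n^2\sin\beta-\tfrac k2(a_n^2+b_n^2)+o(1),\qquad\Gamma:=\sum_{n=0}^{N-1}\gamma_n\ge\nu N. \tag{14}$$

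We look for $D\ge q$, vanishing on the diagonal, with

$$D(w,y_n)=q(w,y_n),\qquad D(y_n,x_n)=q(y_n,x_n),\qquad D(x_{n+1},x_n)=\ell_n(x_{n+1}). \tag{15}$$

Given (15), the conditions (10) for the steps producing $y_n$ and $x_{n+1}$ become, respectively,

$$D(w,x_n)\ge\ell_n(w),\qquad D(w,x_{n+1})\le D(w,x_n)+\gamma_n+\theta_n\omega(w,y_n). \tag{16}$$

For $w=x_{n+1}$, both hold with equality.

*Step 2: an estimate.* For $w\in\{x_m,y_m\}$ and $n\ge m$, put

$$S_n(w)=q(w,x_m)+\sum_{l=m}^{n-1}\big(\gamma_l+\theta_l\omega(w,y_l)\big).$$

By (13), $S_{m+N}(w)=S_m(w)+\Gamma$. We claim that, for large $N$,

$$S_n(w)\ge\max\{q(w,x_n),\ell_n(w)\}\quad(m\le n<m+N),\qquad\ell_n(x_{n+1})\ge q(x_{n+1},x_n). \tag{17}$$

The second assertion holds because its right side is bounded, while

$$\ell_n(x_{n+1})=\theta_nR^2\big(\sin\tfrac{3\tau}2-\sin\tau\big)+O(1)\to\infty.$$

For the first, let $j=n-m$ and $j_*=\min\{j,N-j\}$. Put $\sigma=0$ if $w=y_m$ and $\sigma=\frac12$ if $w=x_m$. Then

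$$\begin{aligned}q(w,x_n)&=O(1+j_*^2),\\ \omega(w,y_n)&=R^2\sin((j+\sigma)\tau)+O(1),\\ \ell_n(w)&=-\theta_nR^2\big[\sin((j-1+\sigma)\tau)+\sin\tau\big]+O(1+j_*^2).\end{aligned}$$

*Case $j=0$.* Here $S_m(w)=q(w,x_m)$. Also $\ell_m(y_m)=q(y_m,x_m)$, and $\ell_m(x_m)<0$ for large $N$.

*Case $1\le j\le N/2$.* Here $\ell_n(w)\le-\nu\kappa+O(j^2)$. If $(j,\sigma)\ne(1,0)$, then

$$\sum_{l=0}^{j-1}\sin((l+\sigma)\tau)\ge\nu\tau j^2,$$

and all terms are nonnegative. So $S_n(w)\ge\nu\kappa j^2-O(j)$, which suffices. If $(j,\sigma)=(1,0)$, then $\ell_n(w)<0$ and

$$S_{m+1}(y_m)-q(y_m,x_{m+1})=(r\sin\beta-k)a_m^2+o(1)>0.$$

*Case $N/2<j<N$.* Summing backwards from $m+N$, we obtain

$$S_n(w)\ge\Gamma+R^2\sum_{l=1}^{j_*}\theta_{m-l}\sin((l-\sigma)\tau)-O(j_*)\ge\Gamma+\nu\kappa j_*^2-O(j_*).$$

Both $q(w,x_n)$ and $\ell_n(w)$ are $O(\kappa j_*+j_*^2)$. For large $N$ they are therefore at most $\frac\nu2\kappa j_*^2+O(\kappa)$. Since $\kappa=o(\Gamma)$, this proves (17).

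*Step 3: the problem.* Fix a large $N$. Define $D$ by (15) and, for the remaining pairs, by

$$D(w,x_n)=S_n(w)\qquad(w\in\{x_m,y_m\},\ m\le n<m+N).$$

This formula agrees with (15) at $(y_m,x_m)$, and it gives $D(x_m,x_m)=0$. By (17), $D\ge q$ and the first inequality of (16) holds.

The second inequality of (16) is an equality except in two cases:

- For $w=y_m$ and $n=m+N-1$, it reads $S_m(w)\le S_{m+N}(w)$. This holds because $\Gamma>0$.
- For $w=x_m$ and $n=m+N-2$, it reads $\ell_{m+N-1}(w)\le S_{m+N-1}(w)$. This is part of (17).

Since $k>1$, Lemma 4.1 applies, and $\{\hat x_n,\hat y_n\}$ is an orbit for problem (9). By (13), a convex combination of the $\hat y_n$ lies in $\ker P$, so it solves (EP). Finally, $f(\hat x_n,\hat x_{n+1})$ and $f(\hat y_n,\hat y_{n+1})$ both equal $-LR^2\sin\tau+O(1)<0$. Hence no point of the orbit is a solution. $\square$

The same construction gives an exact statement without periodicity.

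**Theorem 4.2** *Let $0<\alpha<1$, $L>0$, and let $\{\lambda_n\}$ be any positive sequence. The following are equivalent:*

(i) $L\rho_0\le\alpha$.

(ii) *For every $\alpha$-space and every problem satisfying Condition A with constant $L$, every run of Algorithm 3.1 with the standard start satisfies $\phi(x^*,x_n)\le\phi(x^*,x_0)$ for all $n$ and all solutions $x^*$.*

**Proof** With the standard start, $d_0=v_0$. So (i) implies (ii) by (7).

Suppose (i) fails. Then for some $K\ge1$ the section of $T_0$ with indices $0,\dots,K$ has largest eigenvalue $\rho'$ with $r=L\rho'/\alpha>1$. Let $(c_0,\dots,c_K)$ be a positive eigenvector. For $0\le n<K$ put $a_n=\lambda_nc_n/\rho'$ and $b_n=\lambda_nc_{n+1}/\rho'$, and let $a_{-1}=b_K=0$. The telescoping in Lemma 2.1 gives $\sum_{n<K}a_n^2=\sum_{n<K}b_n^2$.

Take $k\in(1,r)$, $\beta=\pi/2$ and $X_0=Y_{-1}=0$. Define $x_0,y_0,\dots,y_{K-1},x_K$ by (11) and (12), with $K$ fixed and $N$ large. Let $V$ consist of these points and $0$. Define $q,\gamma_n,\ell_n,S_n$ as before, but with $y_{-1}=x_0$.

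The formula for $\gamma_n$ in (14) remains valid, so $\sum_{n<K}\gamma_n>0$. The first two cases of Step 2 do not use periodicity, so (17) holds wherever its terms are defined. The only change concerns $\ell_0$, for which

$$\ell_0(x_0)=-\theta_0R^2\sin\tfrac\tau2+O(1),\qquad\ell_0(x_1)=\theta_0R^2\big(\sin\tau-\sin\tfrac\tau2\big)+O(1).$$

These tend to $-\infty$ and $+\infty$, as required.

Impose (15), and put $D(w,0)=q(w,0)$. For $w\in\{x_m,y_m\}$ and $m\le n\le K$, put $D(w,x_n)=S_n(w)$. Choose the values $D(w,x_n)$ with $n<m$ that are not fixed by (15) in decreasing order of $n$. Each can be taken large enough to give (16) and $D\ge q$. Finally, put

$$D(0,x_n)=D_0+\sum_{l<n}\gamma_l,$$

with $D_0$ so large that $D\ge q$ and (16) also hold for $w=0$.

Lemma 4.1 now gives a run with the standard start for problem (9). The point $\hat0$ is a solution, and $\phi(\hat0,\hat x_K)>\phi(\hat0,\hat x_0)$. Thus (ii) fails. $\square$

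## 5 Exactness of the stepsize condition in Hilbert spaces

When $\alpha=1$, the values of $\phi$ can no longer be prescribed, and the answer changes.

**Theorem 5.1** *Let $\{\lambda_n\}$ be positive and $p$-periodic, with Perron vector $\{c_n\}$. Consider the condition*

$$c_{n+2}\le c_n+c_{n+1}\quad\text{for all } n. \tag{F}$$

(a) *If (F) holds and $L\rho>1$, there is a continuous bifunction on the Euclidean plane $C=\mathbb R^2$ that satisfies Condition A, has the unique solution $0$, and admits a run of Algorithm 3.1 with $|x_n|\to\infty$.*

(b) *If (F) fails, there is $r_0>1$, depending only on $\{\lambda_n/\rho\}$, with the following property. In every Hilbert space, if Condition A holds and $L\rho\le r_0$, then every run converges weakly to a solution.*

*Condition (F) always holds when $p\le3$.*

**Proof** For $p\le2$ we have $c_{n+2}=c_n$. For $p=3$ we have $\rho c_{n+2}=\lambda_{n+1}c_{n+1}+\lambda_{n+2}c_n$, and $\lambda_n\le\rho$ by (4). This proves the last assertion.

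(a) After rescaling the stepsizes and the bifunction, we may assume $\rho=1<L$. Fix $1<k<k'<L$.

*Step 1: a function of two real variables.* Define

$$\xi_0=0,\qquad\eta_n=\xi_n+b_n,\qquad\xi_{n+1}=\eta_n+ka_n\qquad(n\in\mathbb Z).$$

Choose numbers $\psi_n$ with $\psi_n-\psi_{n-1}=kc_n$. Put $Q_n=c_{n+1}+kc_n$ and $h_n=\psi_n-Q_n$. By (5) and (F),

$$\eta_n-\eta_{n-1}\ge c_n,\qquad h_{n+1}-h_n=kc_n+c_{n+1}-c_{n+2}\ge0.$$

Hence there are smooth nondecreasing functions $\psi$ and $h$, with $\xi_p$-periodic derivatives, such that

- $\psi'\le k'$, and $\psi=\psi_n$ near $\eta_n$;
- $h=h_n$ on a neighborhood of $[\eta_n,\xi_{n+1}]$.

Both functions increase by the same amount over a period.

Let $\chi$ be smooth, with $0<\chi\le M$ and $0\le\chi'\le1$, and equal to the identity on an interval containing all $c_n$ and $Q_n$. Put $g(s,t)=\chi(\psi(s)-h(t))$. For some constant $S$,

$$0<g\le M,\qquad|\partial_sg|\le k',\qquad-S\le\partial_tg\le0,\qquad g(s+\xi_p,t+\xi_p)=g(s,t).$$

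Moreover,

$$g=Q_n\ \text{ near }(\eta_n,\xi_{n+1}),\qquad g=c_{n+1}\ \text{ near }(\eta_{n-1},\eta_n). \tag{18}$$

*Step 2: the bifunction.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\delta=2\pi/(N\xi_p)$ for a large integer $N$. Put $f_\delta(0,y)=0$. For $x\ne0$, put

$$\sigma(x)=\frac{\arg x}\delta,\qquad t(x,y)=\sigma(x)+\frac{\operatorname{Im}(y/x)}\delta,\qquad f_\delta(x,y)=-\delta^2|x|^2\int_{\sigma(x)}^{t(x,y)}g(\sigma(x),s)\,ds .$$

By periodicity, $f_\delta$ does not depend on the branch of the argument. It is continuous, since $|f_\delta(x,y)|\le M\delta|x||y|$. It is convex in $y$, since $\partial_tg\le0$, and

$$\nabla_yf_\delta(x,y)=-\delta\,g(\sigma(x),t(x,y))\,ix. \tag{19}$$

The sign of $f_\delta(x,y)$ is that of $-\operatorname{Im}(\bar xy)$. So $f_\delta$ is pseudomonotone and $0$ is its only solution.

We claim that $f_\delta$ satisfies (A2) with constant $k'+O(\delta)$. Fix $x,y,z$ and put $\Phi(w)=f_\delta(w,z)-f_\delta(w,y)$. The left side of (A2) equals $\Phi(x)-\Phi(y)$. By (19), $|\Phi(w)|\le M\delta|w||z-y|$. This proves the claim when $|x-y|\ge M\delta(|x|+|y|)$.

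In the remaining case, if $M\delta\le\frac14$, every $w\in[x,y]$ satisfies $w\ne0$ and $|w-y|\le3M\delta|w|$. Write $t_y=t(w,y)$ and $t_z=t(w,z)$, so that

$$\Phi(w)=-\delta^2|w|^2\int_{t_y}^{t_z}g(\sigma(w),s)\,ds .$$

Let $\partial$ denote differentiation in $w$ along a unit vector $e$. Then $\partial t_y=\delta^{-1}\operatorname{Im}((w-y)e/w^2)$, and

$$|t_z-t_y|\le\frac{|z-y|}{\delta|w|},\quad|\partial\sigma|\le\frac1{\delta|w|},\quad|\partial t_y|\le\frac{3M}{|w|},\quad|\partial t_z-\partial t_y|\le\frac{|z-y|}{\delta|w|^2}.$$

In $|\partial\Phi(w)|$, the factor $|w|^2$ contributes at most $2M\delta|z-y|$. The first argument of $g$ contributes at most $k'|z-y|$. The limits of integration contribute at most

$$\delta^2|w|^2\big(M|\partial t_z-\partial t_y|+S|t_z-t_y||\partial t_y|\big)\le(1+3S)M\delta|z-y|.$$

Integration along $[y,x]$ proves the claim.

*Step 3: a divergent orbit.* For small $\varepsilon>0$, consider the linear recursion

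$$y_n=x_n+i\varepsilon b_ny_{n-1},\qquad x_{n+1}=x_n+i\varepsilon(b_n+ka_n)y_n. \tag{20}$$

At $\varepsilon=0$, the period map $(x_0,y_{-1})\mapsto(x_p,y_{p-1})$ is $(x,y)\mapsto(x,x)$. Its simple eigenvalue $1$ and eigenvector $(1,1)$ continue analytically in $\varepsilon$. We obtain a solution of (20) with $x_0=1$, $y_{-1}=1+O(\varepsilon)$ and

$$(x_{n+p},y_{n+p})=\mu(\varepsilon)(x_n,y_n).$$

The following ratios are $p$-periodic in $n$, and (20) gives

$$\frac{y_n}{x_n}=1+i\varepsilon b_n+O(\varepsilon^2),\qquad\frac{x_{n+1}}{x_n}=1+i\varepsilon(b_n+ka_n)-\varepsilon^2b_n(b_n+ka_n)+O(\varepsilon^3).$$

Consequently,

$$|\mu(\varepsilon)|^2=1+\varepsilon^2\sum_{n=0}^{p-1}(k^2a_n^2-b_n^2)+O(\varepsilon^3),\qquad\arg\mu(\varepsilon)=\varepsilon\xi_p+O(\varepsilon^2).$$

By (5), $|\mu(\varepsilon)|>1$ for small $\varepsilon$. By the intermediate value theorem, for large $N$ we can choose $\varepsilon=\delta(1+o(1))$ with $\arg\mu(\varepsilon)=\delta\xi_p$ exactly.

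With suitable branches, $\sigma(y_n)-\eta_n$ is then $p$-periodic. Hence, uniformly in $n\ge0$ as $N\to\infty$,

$$\sigma(y_n)=\eta_n+o(1),\qquad t(y_n,x_{n+1})=\xi_{n+1}+o(1),\qquad t(y_n,y_{n+1})=\eta_{n+1}+o(1).$$

Note that $\lambda_nc_{n+1}=b_n$ and $\lambda_nQ_n=b_n+ka_n$. By (18) and (19), equations (20) are therefore the optimality conditions of (MEGM) for $f=(\varepsilon/\delta)f_\delta$. For large $N$, this bifunction satisfies (A2) with constant $L$. Since $|\mu|>1$, we have $|x_n|\to\infty$.

(b) In a Hilbert space there is one more inequality. Apply (2) to $x_{n+1}$, tested at $y_{n+1}$, and to $y_{n+1}$, tested at $x_{n+1}$. Both steps use the section $f(y_n,\cdot)$, so

$$\frac{v_{n+1}^2}{\lambda_{n+1}}\le f(y_n,x_{n+1})-f(y_n,y_{n+1})\le\frac{v_{n+1}\|x_{n+1}-x_n\|}{\lambda_n}\le\frac{v_{n+1}(u_n+v_n)}{\lambda_n}.$$

Put $r=L\rho$, $s_n=d_n/c_n$ and $t_n=v_n/b_n$. Then $\theta_nd_n=ra_ns_n$. For $n\ge2$, Lemma 3.1(a) and the last display give

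$$c_ns_n\le b_nt_n+ra_{n-1}s_{n-1}, \tag{21}$$

$$c_{n+2}t_{n+1}\le rc_ns_n+c_{n+1}t_n. \tag{22}$$

Let $W_n=\|x_n-x^*\|^2+r^2a_{n-1}b_ns_{n-1}^2$. By Lemma 3.1(b) and (5),

$$W_n-W_{n+1}\ge e_n:=b_n\big(b_nt_n^2+r^2a_{n-1}s_{n-1}^2-r^2c_ns_n^2\big). \tag{23}$$

Choose $m\ge2$ with $c_{m+2}>c_m+c_{m+1}$; necessarily $p\ge4$. Let $\mathcal K_r$ be the compact set of nonnegative unit vectors

$$(s_{m-1},\dots,s_{m+p-1},t_m,\dots,t_{m+p-1})$$

that satisfy (21) for $m\le n<m+p$ and (22) for $n=m$. Regard $G_r=\sum_{n=m}^{m+p-1}e_n$ as a quadratic form in these variables.

Consider first $r=1$. Since $c_n=b_n+a_{n-1}$, inequality (21) and the strict convexity of the square give $e_n\ge0$, with equality only if $t_n=s_{n-1}=s_n$. So a zero of $G_1$ on $\mathcal K_1$ would have all coordinates equal and positive. This contradicts (22). Hence $G_1>0$ on $\mathcal K_1$.

It follows that $G_{r_0}>0$ on $\mathcal K_{r_0}$ for some $r_0>1$. Otherwise, letting $r\downarrow1$ and passing to a convergent subsequence would give a point of $\mathcal K_1$ with $G_1\le0$.

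Now suppose $L\rho\le r_0$. Enlarging $L$, we may assume $r=r_0$. By compactness, homogeneity, periodicity and (23), there is $\nu>0$ such that

$$W_n-W_{n+p}\ge\nu\,(s_n^2+\dots+s_{n+p-1}^2)\qquad(n=m,m+p,m+2p,\dots).$$

Thus (8) holds, and the proof of Theorem 3.1(a) gives weak convergence to a solution. $\square$

## 6 Illustrations

**Short periods.** In terms of $\theta_n=L\lambda_n/\alpha>0$, the condition $L\rho<\alpha$ reads as follows.

| Period | Condition |
|---|---|
| 1 | $2\theta_0<1$ |
| 2 | $\theta_0+\theta_1<1$ |
| 3 | $\theta_0^2+\theta_1^2+\theta_2^2+2\theta_0\theta_1\theta_2<1$ |

Up to their boundaries, these regions are exact over the class of $\alpha$-spaces for each $\alpha\in(0,1]$, including Hilbert spaces.

**Period four.** The sequence $s\,(1,3,9,3)$, repeated periodically, has $\rho=10s$ and Perron vector $(1,1,3,3)$. Condition (F) fails. For every $\alpha<1$, the threshold for $s$ is $\alpha/(10L)$. In Hilbert spaces, convergence persists strictly beyond $1/(10L)$. Thus the threshold is discontinuous at $\alpha=1$.

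The order of the steps also matters. The rearrangement $s\,(1,9,3,3)$ has $\rho=s(50+\sqrt{1924})^{1/2}\approx9.69s$.

**Average stepsize.** For a positive $p$-periodic sequence, the Rayleigh quotient of the constant vector gives

$$\rho\ge\frac2p\sum_{n=0}^{p-1}\lambda_n,$$

with equality if and only if $\lambda_n+\lambda_{n+1}$ is constant. Hence, for $\alpha<1$, no positive periodic sequence with mean above $\alpha/(2L)$ works in all $\alpha$-spaces. The patterns whose threshold reaches this mean are exactly the 2-periodic ones. They interpolate between the methods of Popov and Korpelevich.

## 7 Conclusions and forthcoming works

The stepsizes of (MEGM) are constrained jointly, through the norm of a Jacobi matrix. For $\alpha<1$, this norm gives the exact threshold for every positive periodic sequence. It also characterizes the bound $\phi(x^*,x_n)\le\phi(x^*,x_0)$ for every positive sequence under the standard start. In Hilbert spaces, the periodic threshold is the same precisely under condition (F).

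Three questions are not settled here:

- convergence in the boundary case $L\rho=\alpha$, apart from the situation of Theorem 5.1(b);
- whether, for $\alpha<1$, the inequality $L\rho\le\alpha$ is necessary for convergence when the stepsizes are not periodic;
- the value of the Hilbert space threshold when (F) fails.
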